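# TRANSFINITE CHAINS OF EULER-LAGRANGE MULTIPLIERS FOR CONVEX CONTROL PROBLEMS WITH A STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex control problems with a state constraint, the normal form of the Euler-Lagrange inclusion is sufficient for optimality but not necessary. Facial reduction tries to close this gap by using abnormal multipliers to shrink the problem until a normal multiplier appears. We determine how many steps this takes for problems with a fixed initial state, a free final state, one scalar constraint, strictly convex control sets and a sign condition on the impulse response.

If the set of contact times is well ordered, the procedure certifies every minimizer, and its worst-case length is the order type of the gaps preceding the last contact. Every countable ordinal is attained by one planar system, in which only a Lipschitz obstacle varies. Every other compact set is the contact set of a minimizer that the procedure never certifies. We also give an autonomous semialgebraic problem with five states that needs infinitely many steps. For it, the integral penalty with parameter $k$ has error of exact order $(\log k)^{-1.227\ldots}$.

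**Key words:** Optimal control, state constraints, Euler-Lagrange inclusion, abnormal multipliers, facial reduction, penalty methods.

*Mathematics Subject Classification.* 49K15, 90C25, 90C46.

## 1. Introduction

This paper concerns the convex problem

$$
(CP)\qquad
\begin{aligned}
&\text{Minimize}\quad J(u)=\int_0^1 L(t,x(t),u(t))\,dt+g(x(1))\\
&\text{subject to}\\
&\qquad \dot x(t)=A(t)x(t)+B(t)u(t) \quad\text{a.e. } t\in[0,1]\\
&\qquad x(0)=x_0\\
&\qquad u(t)\in U(t) \quad\text{a.e. } t\in[0,1]\\
&\qquad D(t)x(t)\le 0 \quad\text{for all } t\in[0,1],
\end{aligned}
$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $D(t)$ is a row vector.

De Pinho, Ferreira and Fontes [1] extended the Euler-Lagrange inclusion (ELI) of [2] to state constraints. They proved that it is necessary for optimality with a cost multiplier $\lambda\ge0$, and that for convex problems it is sufficient when $\lambda=1$. Their convexity assumption on the velocity sets was removed in [3], and the Weierstrass condition was added in [4]. Following Vinter and Pappas [5], the proof in [1] replaces the state constraint by the penalized cost

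$$
J(u)+k\int_0^1\max\{0,D(t)x(t)\}\,dt, \tag{1.1}
$$

and rests on the convergence of the penalized infima as $k\to\infty$.

We ask how far these two results can be improved. Can the sufficient condition be extended to a characterization of minimizers? Does the penalization converge at a reasonable rate when the data are simple?

For the first question there is a standard candidate, the *facial reduction* of Borwein and Wolkowicz [6]. A multiplier with $\lambda=0$ says nothing about the cost, but it confines all admissible controls to certain faces of the sets $U(t)$. One replaces $U(t)$ by these faces and applies the ELI again, until a multiplier with $\lambda=1$ appears. We call the least number of reductions the *depth* of the minimizer.

In finite dimensions the number of reductions is bounded by the dimension. For linear matrix inequalities, Sturm [7] showed that it governs the exponent of a Hölder error bound. The picture is also finite for linear control systems without state constraints, where Olech's lexicographic description of extremal trajectories [8] uses $n$ adjoint arcs. With state constraints, much of the literature gives conditions that exclude degenerate or abnormal multipliers (see [9, 10, 11]). For a class of continuous linear programs with constant coefficients, strong duality needs no Slater condition [12]. Power-law estimates for penalty methods under regularity assumptions are given in [13].

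We show that the dimension gives no control over the depth. Under the hypotheses of Section 2, its worst case is determined by the ordering of the contact times. It can be any countable ordinal when $n=2$, and the reduction can fail altogether exactly when the contact set is not well ordered. Infinite depth occurs even for a chain of five integrators with a fixed semialgebraic control set. For that problem we find the exact order of the error in (1.1), which is a negative power of $\log k$.

Two ideas in the constructions have precedents. Each contact time supplies a quadratic inequality that becomes useful only after the previous one has been used, as in the nested examples of [7]. Contact times that accumulate geometrically at a third-order constraint appear in Robbins [14].

## 2. Preliminaries

A *process* $(x,u)$ consists of a measurable control with $u(t)\in U(t)$ a.e. and its trajectory from $x_0$. It is *admissible* if it satisfies the state constraint. Subdifferentials and normal cones are those of convex analysis. We write $\Phi(t,s)$ for the transition matrix of $A$, and

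$$K(t,s)=D(t)\Phi(t,s)B(s)$$

for the impulse response of the constraint. We use the following hypotheses.

**H1:** $A$ is integrable, $B$ is bounded and measurable, and $D$ is continuous. The sets $U(t)$ are nonempty, compact, convex and uniformly bounded, and $U$ has Borel graph.

**H2:** The functions $g$ and $L(t,\cdot,\cdot)$ are finite and convex. The function $L$ is integrable in $t$ for each $(x,u)$, and Lipschitz in $(x,u)$ on each bounded set with an integrable Lipschitz constant.

**H3:** For a.e. $s$, the relative boundary of $U(s)$ contains no segment, and there is $d(s)\in U(s)-U(s)$ with $K(t,s)d(s)>0$ for all $t\in(s,1]$.

Fix an admissible process $(\bar x,\bar u)$. Its *contact set* is

$$Z=\{t\in[0,1]: D(t)\bar x(t)=0\}.$$

This compact set is well ordered if and only if it contains no strictly decreasing sequence. In that case there is a unique countable ordinal $\alpha=\alpha(Z)$ with an increasing enumeration

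$$
Z\cup\{0\}=\{t_\beta:\beta\le\alpha\}. \tag{2.2}
$$

Since $Z$ is closed, $t_\beta=\sup_{\gamma<\beta}t_\gamma$ at limit ordinals. Every countable ordinal equals $\alpha(Z)$ for some nonempty compact $Z\subset[0,1]$. The first infinite ordinal is denoted by $\omega$.

**Definition 2.1.** *Let $F(t)\subset U(t)$ be closed convex sets containing $\bar u(t)$, and let $E\subset Z$ be closed. An $(F,E)$-multiplier consists of $\lambda\in\{0,1\}$, an absolutely continuous $p$, an integrable $\xi$ and a finite signed measure $\mu$ such that*

$$
\big(\dot p+A^Tq,\;B^Tq-\xi\big)(t)\in\lambda\,\partial L(t,\bar x(t),\bar u(t))\quad\text{a.e.}, \tag{2.3}
$$

$$
\xi(t)\in N_{F(t)}(\bar u(t))\quad\text{a.e.}, \tag{2.4}
$$

$$
-q(1)\in\lambda\,\partial g(\bar x(1)), \tag{2.5}
$$

$$
\operatorname{supp}\mu\subset Z,\qquad \mu\ge0\ \text{ on } [0,1]\setminus E. \tag{2.6}
$$

*Here $q(t)=p(t)+\int_{[0,t)}D^Td\mu$, the integral being taken over $[0,1]$ when $t=1$. The multiplier is normal if $\lambda=1$ and abnormal if $\lambda=0$.*

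These are the ELI conditions of [1] for the problem with control sets $F(t)$ and the additional equalities $Dx=0$ on $E$. No nontriviality condition will be needed.

We use one earlier result, a special case of the theorem in [2] (see also [1, Proposition 2.1]).

**Proposition 2.1.** *Assume H1–H2, and let $(\bar x,\bar u)$ minimize $J$ over all processes, with the state constraint omitted. Then (2.3)–(2.5) hold for some $p$ and $\xi$, with $F=U$, $\mu=0$ and $\lambda=1$.*

One may take $\lambda=1$ because the final state is free: $\lambda=0$ would give $p(1)=0$, and hence $p\equiv0$.

## 3. Main Results

**Definition 3.1.** *Let $\alpha$ be a countable ordinal. A chain of length $\alpha$ for $(\bar x,\bar u)$ is a family $(\lambda_\beta,p_\beta,\xi_\beta,\mu_\beta)_{\beta\le\alpha}$ whose term of index $\beta$ is an $(F_\beta,E_\beta)$-multiplier, where*

$$
F_\beta(t)=\{u\in U(t):\ \xi_\gamma(t)\cdot(u-\bar u(t))=0\ \text{ for all }\gamma<\beta\},\qquad
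E_\beta=\overline{\bigcup_{\gamma<\beta}\operatorname{supp}\mu_\gamma},
$$

*and in which $\lambda_\beta=0$ for $\beta<\alpha$ and $\lambda_\alpha=1$. If a chain exists, the least length of a chain is the depth of $(\bar x,\bar u)$.*

The processes of depth zero are the normal extremals of [1]. Thus part (a) below extends the sufficiency result of that paper for $(CP)$.

**Theorem 3.1.** *Assume H1–H2, and let $(\bar x,\bar u)$ be admissible for $(CP)$.*

*(a) If $(\bar x,\bar u)$ has a chain, it is a minimizer.*

*(b) Suppose that H3 holds and that the contact set $Z$ is well ordered. If $(\bar x,\bar u)$ is a minimizer, it has a chain of length at most $\alpha(Z)$.*

Our main result is that (b) cannot be improved for any contact set. Let

$$\Lambda=\{(v,w)\in\mathbb R^2:\ w^2/2\le v\le 4-w^2/2\},$$

and, for a Lipschitz function $\psi$, consider

$$
(P1)\qquad
\begin{aligned}
&\text{Minimize}\quad \int_0^1 z(t)\,dt\\
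&\text{subject to}\\
&\qquad \dot y=z+v,\quad \dot z=w,\quad (v,w)\in\Lambda\quad\text{a.e.}\\
&\qquad y(0)=z(0)=0\\
&\qquad y(t)\le\psi(t)\quad\text{for all }t\in[0,1].
\end{aligned}
$$

In the variables $x=(y-\psi,z)$ and $u=(v-\dot\psi,w)$, this is a problem $(CP)$ with constant $A,B,D$, and each $U(t)$ is a translate of $\Lambda$. Since $K(t,s)=(1,t-s)$, hypotheses H1–H3 hold with $d=(1,0)$.

**Theorem 3.2.** *For every nonempty compact $Z\subset[0,1]$ there is a Lipschitz $\psi$ such that $(P1)$ has a unique minimizer, its contact set is $Z$, and the following hold.*

*(a) If $Z$ is well ordered, the minimizer has depth exactly $\alpha(Z)$.*

*(b) If $Z$ is not well ordered, the minimizer has no chain.*

*In particular, every countable ordinal is the depth of a minimizer of a problem $(P1)$.*

The case $Z=\{1/2,1\}$ shows the mechanism. We choose $\psi(1/2)$ to be the least reachable value of $y(1/2)$, which determines the control on $[0,1/2]$. We then choose $\psi(1)$ to be the least value of $y(1)$ that is still reachable. A costate certifying the first choice has second component zero at time $1/2$, while one certifying the second choice does not. The measure acts only on the first component, so the two costates cannot be joined.

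Infinite depth does not require irregular data. Consider

$$
(P2)\qquad
\begin{aligned}
&\text{Minimize}\quad \int_0^1 x_4(t)\,dt\\
&\text{subject to}\\
&\qquad \dot x=(x_2,\ x_3,\ x_4+v,\ x_5+w,\ \kappa),\quad (v,w)\in\Lambda\quad\text{a.e.}\\
&\qquad x(0)=x_0\\
&\qquad x_1(t)\le0\quad\text{for all }t\in[0,1],
\end{aligned}
$$

where $\kappa$ is a constant. This is an autonomous problem $(CP)$ with $U=\Lambda\times\{\kappa\}$. It satisfies H1–H3 with $d=(1,0,0)$.

Given a minimizer $(\bar x,\bar u)$ and $\varrho\in(0,\infty]$, let $V_k$ be the infimum of (1.1) over the processes in the tube

$$\|x-\bar x\|_\infty\le\varrho,\qquad \|u-\bar u\|_\infty\le\varrho.$$

For finite $\varrho$ these are the penalized problems of [1].

**Theorem 3.3.** *Let $R=1.567\ldots$ be the real root of $2R^3=3R+3$, and put $\theta=3\log R/\log3=1.227\ldots$. There are $x_0\in\mathbb R^5$ and $\kappa\in\mathbb R$ with the following properties.*

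*(a) Problem $(P2)$ has a unique minimizer, and its depth is $\omega$.*

*(b) For each $\varrho\in(0,\infty]$ there is $C>0$ such that, for all sufficiently large $k$,*

$$
C^{-1}(\log k)^{-\theta}\ \le\ \inf\{P2\}-V_k\ \le\ C(\log k)^{-\theta}. \tag{3.7}
$$

## 4. Sufficiency and Necessity of Chains

*Proof of Theorem 3.1(a).* Take any $(F,E)$-multiplier and any process $(x,u)$. Put $\Delta x=x-\bar x$ and $\Delta u=u-\bar u$. Since $\Delta x(0)=0$, integration by parts gives

$$
q(1)\cdot\Delta x(1)=\int_0^1\big[(\dot p+A^Tq)\cdot\Delta x+B^Tq\cdot\Delta u\big]dt+\int_{[0,1]}D\Delta x\,d\mu .
$$

We combine this with the subgradient inequalities expressed by (2.3) and (2.5). As $D\bar x=0$ on the support of $\mu$, we obtain

$$
\lambda\,[J(u)-J(\bar u)]\ \ge\ -\int_0^1\xi\cdot\Delta u\,dt-\int_{[0,1]}Dx\,d\mu. \tag{4.8}
$$

Now let $(x,u)$ be admissible. We show by induction along the chain that

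$$
u(t)\in F_\beta(t)\ \text{ a.e.},\qquad Dx=0\ \text{ on }E_\beta. \tag{4.9}
$$

This holds for $\beta=0$. It passes to limit ordinals, because they are countable and $Dx$ is continuous.

Suppose that (4.9) holds at $\beta$. By (2.4) and (2.6), both terms on the right of (4.8) are nonnegative for the multiplier of index $\beta$. If $\beta<\alpha$, the left side is zero, so both terms vanish. Hence $\xi_\beta\cdot\Delta u=0$ a.e. and $Dx=0$ on $\operatorname{supp}\mu_\beta$, which gives (4.9) at $\beta+1$.

At $\beta=\alpha$, inequality (4.8) gives $J(u)\ge J(\bar u)$. □

For $T\in[0,1]$, set $F^T(t)=\{\bar u(t)\}$ for $t\le T$ and $F^T(t)=U(t)$ for $t>T$. We take a Borel representative of $\bar u$.

**Lemma 4.1.** *Assume H1–H2, and let $(\bar x,\bar u)$ be a minimizer with well-ordered contact set. For each $T\in[0,1]$ there is an $(F^T,\emptyset)$-multiplier with $(\lambda,\mu)\ne0$ and $\operatorname{supp}\mu\subset Z\cap(T,1]$.*

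*Proof.* The set $Z'=Z\cap(T,1]$ is empty or has a least element, so it is compact. We claim that no process with $u\in F^T$ a.e. satisfies

$$
J(u)<J(\bar u)\quad\text{and}\quad Dx<0\ \text{ on }Z'. \tag{4.10}
$$

Suppose that one does. Then $T<1$. The inequalities persist if we reset $u=\bar u$ on $[T,T+h]$ with $h>0$ small. After this change, let $O$ be an open neighbourhood of $Z'$ on which $Dx<0$.

For $0<a<1$, the trajectory of $\bar u+a(u-\bar u)$ satisfies the state constraint on $[0,T+h]\cup O$. On the compact set $[T+h,1]\setminus O$ we have $D\bar x<0$, so the constraint holds there too when $a$ is small. By convexity this process has lower cost than $(\bar x,\bar u)$. This contradiction proves the claim.

Separation in $\mathbb R\times C(Z')$ now yields $\lambda\ge0$ and a measure $\mu\ge0$ on $Z'$, not both zero, such that $\bar u$ minimizes $\lambda J(u)+\int Dx\,d\mu$ subject to $u\in F^T$. We scale so that $\lambda\in\{0,1\}$. Up to a constant,

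$$
\int Dx\,d\mu=\int_0^1K_\mu(s)u(s)\,ds,\qquad K_\mu(s):=\int_{[s,1]}K(t,s)\,\mu(dt).
$$

Apply Proposition 2.1 with running cost $\lambda L+K_\mu u$, final cost $\lambda g$ and control sets $F^T$. It provides an arc $\tilde p$ and a function $\xi$. Put

$$
q_\mu(s)=-\int_{[s,1]}\Phi(t,s)^TD(t)^T\mu(dt)\quad(s<1),\qquad q_\mu(1)=0.
$$

Then $dq_\mu=-A^Tq_\mu\,ds+D^Td\mu$ and $B^Tq_\mu=-K_\mu^T$ a.e. Hence $q=\tilde p+q_\mu$ has the form required in Definition 2.1, and (2.3)–(2.6) hold. □

*Proof of Theorem 3.1(b).* We construct the chain together with times $T_\beta\in Z\cup\{0\}$ such that $F_\beta=F^{T_\beta}$ a.e. and $T_\beta\ge t_\beta$. We start from $T_0=0$ and take suprema at limit ordinals.

At stage $\beta$, use the multiplier of Lemma 4.1 with $T=T_\beta$. If it is normal, the chain is complete. Otherwise $\mu\ne0$, and (2.3) and (2.5) give $\xi=-K_\mu^T$ a.e. Set

$$T_{\beta+1}=\max\operatorname{supp}\mu.$$

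This is a point of $Z$ larger than $T_\beta$, so $T_{\beta+1}\ge t_{\beta+1}$.

For $s>T_{\beta+1}$ we have $K_\mu(s)=0$. For a.e. $s<T_{\beta+1}$, H3 gives $K_\mu(s)d(s)>0$, so the linear form $\xi(s)$ is not constant on $U(s)$. Its maximizers form a convex subset of the relative boundary, and therefore a single point. For a.e. $s\in(T_\beta,T_{\beta+1})$ that point is $\bar u(s)$, by (2.4). Thus $F_{\beta+1}=F^{T_{\beta+1}}$ a.e.

If the construction reaches $\beta=\alpha(Z)$, then $Z\cap(T_\beta,1]$ is empty. The multiplier of Lemma 4.1 is then normal. □

## 5. Proof of the Lower Bounds

We prove Theorems 3.2 and 3.3 in seven steps.

**Step 1: A common form for $(P1)$ and $(P2)$.**

For $r\in\{1,3\}$, consider minimizing $\int_0^1z\,dt=\int_0^1(1-s)w(s)\,ds$ subject to

$$
y^{(r)}=z+v,\qquad \dot z=w,\qquad (v,w)\in\Lambda,\qquad y\le\psi, \tag{5.11}
$$

with all initial values zero. For $r=1$ this is $(P1)$. For $r=3$ and a polynomial $\psi$ of degree at most five, the substitution

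$$
x=\big(y-\psi,\ \dot y-\dot\psi,\ \ddot y-\ddot\psi,\ z-\psi^{(3)},\ -\psi^{(4)}\big),\qquad \kappa=-\psi^{(5)}, \tag{5.12}
$$

gives $(P2)$, up to a constant in the cost.

Let $S\subset[0,1]$ be a countable compact set containing $0$, and put $t^*=\max S$. A *gap* is a component of $[0,t^*]\setminus S$. For $s\le t^*$, let $\sigma(s)=\min(S\cap[s,1])$. Define

$$
\bar w(s)=\begin{cases}-(\sigma(s)-s)/r,& s\le t^*,\\ -2,& s>t^*,\end{cases}
\qquad \bar v=\bar w^2/2, \tag{5.13}
$$

and let $(\bar y,\bar z)$ be the corresponding trajectory. Our obstacles will always satisfy

$$
\psi\ge\bar y\ \text{ on }[0,1],\qquad \psi=\bar y\ \text{ on }S\setminus\{0\}. \tag{5.14}
$$

For any control, write $\eta=w-\bar w$ and $\nu=v-w^2/2\ge0$. We have

$$y(t)=\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}\Big[v(s)+\frac{t-s}{r}\,w(s)\Big]ds$$

and $v-\bar v=\nu+\bar w\eta+\eta^2/2$. It follows that, for $t\le t^*$,

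$$
y(t)-\bar y(t)=\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}\Big[\nu(s)+\frac{\eta(s)^2}{2}+\frac{t-\sigma(s)}{r}\,\eta(s)\Big]ds. \tag{5.15}
$$

When $t$ is the right end of a gap, the term linear in $\eta$ vanishes on that gap. So, by (5.14), an admissible control that equals $\bar u$ up to the left end of a gap equals $\bar u$ on the gap as well.

Note also that $(2,-2)$ is the only point of $\Lambda$ at which $w$ is least. Hence $(\bar x,\bar u)$ is the unique minimizer whenever all admissible controls equal $\bar u$ a.e. on $[0,t^*]$.

**Step 2: The multipliers on a gap.**

In both problems, the components of $\xi$ corresponding to $(v,w)$ are $(q_r,q_{r+1})$. The measure enters only $q_1$. Thus $q_{r+1}$ is absolutely continuous on $[0,1]$, and (2.3) gives

$$
\dot q_{r+1}=\lambda-q_r. \tag{5.16}
$$

**Lemma 5.1.** *Let $(a,b)$ be a gap on which $F=U$ a.e. Every $(F,E)$-multiplier has $\lambda=0$ and $q_{r+1}(b)=0$. If also $q_{r+1}(a)=0$, then $q_r=q_{r+1}=0$ a.e. on $(a,b)$.*

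*Proof.* On the gap $|\bar w|\le1$, so the normal cone to $\Lambda$ at $(\bar v,\bar w)$ is generated by $(-1,\bar w)$. Therefore (2.4) gives

$$q_{r+1}(t)=\frac{b-t}{r}\,q_r(t)\le0\quad\text{a.e. on }(a,b).$$

Together with (5.16), this yields

$$\frac{d}{dt}\Big[(b-t)^{-r}q_{r+1}(t)\Big]=\lambda\,(b-t)^{-r}.$$

The bracket is nonpositive, and $(b-t)^{-r}$ is not integrable at $b$. Hence $\lambda=0$, and $q_{r+1}$ is a constant multiple of $(b-t)^r$ on $[a,b]$. Both assertions follow. □

**Step 3: Well-ordered sets.**

Let $S=\{t_\beta:\beta\le\alpha\}$ be well ordered, and assume (5.14). By Step 1 and transfinite induction, every admissible control equals $\bar u$ a.e. on $[0,t^*]$. So $(\bar x,\bar u)$ is the unique minimizer.

Suppose that it has a chain of length $\alpha'<\alpha$. We claim that, for all $\beta\le\alpha'$,

$$
F_\beta=U\quad\text{a.e. on }(t_\beta,t^*). \tag{5.17}
$$

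Assume this for all indices below $\beta$, and consider the multiplier of index $\gamma<\beta$. Lemma 5.1 applies to each gap $(t_\iota,t_{\iota+1})$ with $\gamma\le\iota<\alpha$, so $q_{r+1}(t_{\iota+1})=0$. By continuity, $q_{r+1}(t_\iota)=0$ for limit ordinals $\iota\in(\gamma,\alpha]$ too.

Thus $q_{r+1}$ vanishes at the left end of every gap of index greater than $\gamma$. The last part of the lemma gives $q_r=q_{r+1}=0$ a.e. on $(t_{\gamma+1},t^*)$. Since $t_{\gamma+1}\le t_\beta$, no multiplier of index below $\beta$ removes any control on $(t_\beta,t^*)$. This proves (5.17).

In particular, $F_{\alpha'}=U$ a.e. on the gap $(t_{\alpha'},t_{\alpha'+1})$. Lemma 5.1 gives $\lambda_{\alpha'}=0$, a contradiction. *No chain has length less than $\alpha$.*

For Theorem 3.2(a), take $r=1$, $S=Z\cup\{0\}$ and

$$
\psi(t)=\bar y(t)+\operatorname{dist}(t,Z). \tag{5.18}
$$

This function is Lipschitz, and the contact set is $Z$. Theorem 3.1(b) supplies a chain of length at most $\alpha(Z)$, so the depth is exactly $\alpha(Z)$.

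**Step 4: Sets that are not well ordered.**

Such a set $Z$ contains a strictly decreasing sequence $(s_j)_{j\ge0}$, with a limit $T\in Z$. Passing to a subsequence, we arrange that $s_j-T\le\exp(-3^j)$. Take $r=1$ and $S=\{0,T\}\cup\{s_j:j\ge0\}$, and define $\psi$ by (5.18).

Consider an admissible control. By Step 1 it equals $\bar u$ a.e. on $[0,T]$. Put $m_j=\int_T^{s_j}|\eta|\,ds$. The Cauchy-Schwarz inequality and (5.15) at $t=s_j$ give

$$m_j^2\le\int_T^{s_j}\eta^2\,ds\le 2m_{j+1}.$$

Since $|\eta|\le4$, iteration yields

$$\frac{m_0}{2}\le\Big(\frac{m_j}{2}\Big)^{2^{-j}}\le\big(2\exp(-3^j)\big)^{2^{-j}}\longrightarrow0.$$

So $\eta=0$ a.e. on $[0,s_0]$, and then $\nu=0$ there by (5.15). Hence $(\bar x,\bar u)$ is the unique minimizer.

Now suppose that $F=U$ a.e. on $(T,s_0)$. By Lemma 5.1, every $(F,E)$-multiplier has $\lambda=0$ and $q_2(s_j)=0$ for all $j$. The left end of each gap in $(T,s_0)$ is one of the points $s_j$, so $\xi=0$ a.e. on $(T,s_0)$. By induction, any chain would have $F_\beta=U$ a.e. on that interval, and $\lambda_\beta=0$, at every index including the last. So there is no chain, and Theorem 3.2 is proved.

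**Step 5: A polynomial obstacle with infinitely many contacts.**

From now on $r=3$. Put

$$\tau_j=R^{-j},\qquad t_j=1-\tau_j,\qquad \delta_j=t_{j+1}-t_j,\qquad S=\{t_j:j\ge0\}\cup\{1\}.$$

The function $\bar y$ is $C^2$. On $(t_j,t_{j+1})$, formula (5.13) gives

$$\bar y^{(3)}=\bar z+\tfrac1{18}(t_{j+1}-t)^2,\qquad \bar y^{(4)}=-\tfrac49(t_{j+1}-t),\qquad \bar y^{(5)}=\tfrac49.$$

Fix $j\ge1$, and write $h=t-t_j$ and $\delta=\delta_j$. The polynomial representing $\bar y$ to the right of $t_j$, minus the one representing it to the left, is therefore

$$
\frac{\delta^2h^3}{108}-\frac{\delta h^4}{54}. \tag{5.19}
$$

We construct a nonpositive piecewise polynomial with the same differences. Define

$$b=\frac1{R^3-1},\qquad X=3+b+(2-b)R,\qquad Y=3+2b-(1-2b)R^2,\qquad c=\frac1{54X}.$$

Since $1.5<R<1.6$, we have $0<b<1$ and $c>0$. Direct expansion shows that

$$(R^3-1)(X-2Y)=R(R+1)(2R^3-3R-3)=0,$$

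so $X=2Y$. Set $P(1)=0$ and, for every $j\ge0$,

$$
P(t)=-c\,(t-t_j)^2(t_{j+1}-t)^2(t_{j+1}-t+b\delta_j)\quad\text{on }[t_j,t_{j+1}]. \tag{5.20}
$$

The function $P$ is continuous and nonpositive, and its zero set is $S$. As $\delta_{j-1}=R\delta_j$, the polynomials representing $P/c$ to the right and to the left of $t_j$ are, respectively,

$$
\begin{aligned}
&h^5-(3+b)\,\delta h^4+(3+2b)\,\delta^2h^3-(1+b)\,\delta^3h^2,\\
&h^5+(2-b)R\,\delta h^4+(1-2b)R^2\delta^2h^3-bR^3\delta^3h^2.
\end{aligned}
$$

Because $bR^3=1+b$, their difference is $Y\delta^2h^3-X\delta h^4$. Multiplied by $c$, this is (5.19).

Consequently $\psi:=\bar y-P$ is a single polynomial of degree at most five on $[0,1)$, and by continuity on $[0,1]$. It satisfies (5.14), and the contact set is $S$. We define $x_0$ and $\kappa$ by (5.12). Since $\alpha(S)=\omega$, Step 3 and Theorem 3.1(b) prove Theorem 3.3(a).

For part (b), let $G(\varepsilon)$ be the supremum of

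$$J(\bar u)-J(u)=-\int_0^1(1-s)\eta(s)\,ds$$

over the processes in the tube with $y\le\psi+\varepsilon$ on $[0,1]$. Below, $C$ denotes positive constants that depend at most on $\varrho$. In the next two steps we prove that, for small $\varepsilon>0$,

$$
C^{-1}\big(\log(1/\varepsilon)\big)^{-\theta}\le G(\varepsilon)\le C\big(\log(1/\varepsilon)\big)^{-\theta}. \tag{5.21}
$$

Let us check that this implies (3.7). First, $J(\bar u)-V_k\ge G(k^{-2})-k^{-1}$. Conversely, a process whose penalized cost is at most $J(\bar u)$ satisfies $\int_0^1\max\{0,y-\psi\}\,dt\le C/k$. The functions $y-\psi$ are uniformly Lipschitz, so such a process has $y\le\psi+Ck^{-1/2}$. Hence $J(\bar u)-V_k\le G(Ck^{-1/2})$.

We shall use the relations $\delta_j=(1-R^{-1})\tau_j$ and $\tau_j^3=3^{-j\theta}$.

**Step 6: The lower estimate in (5.21).**

We violate the constraint slightly near one contact time, and amplify the resulting slack at each later one. Fix $j_0\ge1$ and $\varepsilon<1$. For $j\ge j_0$, put

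$$\ell_*=\min\{cb/4,\ 1/24\},\qquad \ell_j=\ell_*\,\varepsilon^{3^{j_0-j}},\qquad I_j=[t_j-\ell_j\delta_j,\ t_j].$$

Then $\ell_j^3=\ell_*^2\,\ell_{j-1}\le\ell_{j-1}/576$ for $j>j_0$.

Take $\nu=0$. Let $\eta=-\delta_j/6$ on each $I_j$ and $\eta=0$ elsewhere. This control has values in $\Lambda$. If $j_0$ is large enough, depending only on $\varrho$, the process lies in the tube. By (5.15),

$$
y-\psi=P+\sum_{j\ge j_0}\Pi_j,\qquad
\Pi_j(t)=\frac{\delta_j}{36}\Big(\frac{\delta_j}{4}-(t-t_j)\Big)\int_{I_j\cap[0,t]}(t-s)^2ds .
$$

Consider the consecutive intervals $Q_j=[t_j-\delta_{j-1}/2,\ t_j+\delta_j/2]$, and note that $I_j\subset Q_j$. The function $\Pi_j$ vanishes to the left of $Q_j$. To the right of $Q_j$ we have $t-s\ge t-t_j\ge\delta_j/2$ for $s\in I_j$, so

$$\Pi_j\le-\ell_j\delta_j^5/576.$$

On $Q_j$, the factor before the integral is at most $\delta_j^2/2$, and $(t-s)^2\le2(t-t_j)^2+2\ell_j^2\delta_j^2$. Using also (5.20), we get

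$$
\Pi_j(t)\le\ell_j\delta_j^3(t-t_j)^2+\ell_j^3\delta_j^5,\qquad
P(t)\le-\frac{cb}{4}\,\delta_j^3(t-t_j)^2\qquad(t\in Q_j).
$$

Thus $P+\Pi_j\le\ell_j^3\delta_j^5$ on $Q_j$. For $j>j_0$ it follows that

$$y-\psi\le\ell_j^3\delta_j^5-\ell_{j-1}\delta_{j-1}^5/576\le0\quad\text{on }Q_j.$$

On $Q_{j_0}$ we have $y-\psi\le\ell_{j_0}^3\le\varepsilon$, and to its left $y-\psi=P\le0$. By continuity, $y\le\psi+\varepsilon$ on all of $[0,1]$.

For each $j\ge j_0$, the decrease in cost is at least $\tau_j\ell_j\delta_j^2/6$. Choose the least $j\ge j_0$ with $3^{j-j_0}\ge\log(1/\varepsilon)$. Then $\ell_j\ge\ell_*/e$. For small $\varepsilon$ we conclude that

$$G(\varepsilon)\ge C^{-1}3^{-j\theta}\ge C^{-1}\big(\log(1/\varepsilon)\big)^{-\theta}.$$

**Step 7: The upper estimate in (5.21).**

Take any process with $y\le\psi+\varepsilon$, where $0<\varepsilon<1$. Define

$$
\hat\eta(s)=\min\{|\eta(s)|,\,1-s\},\qquad
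a_j=\tau_j^{-5}\Big(\varepsilon+\int_0^{t_j}(1-s)^3\hat\eta(s)\,ds\Big).
$$

For $t\in S$ and $s<t$ we have $0\le t-\sigma(s)\le1-s$. Considering separately the cases $|\eta|\le1-s$ and $|\eta|>1-s$, we find

$$\frac{\eta^2}{2}+\frac{t-\sigma}{3}\,\eta\ \ge\ \frac{\eta^2}{6}-\frac{t-\sigma}{3}\,\hat\eta .$$

Insert this in (5.15), first at $t=t_{j+1}$ and then at $t=1$. At these times $y-\bar y\le\varepsilon$. For every $j\ge0$ we obtain

$$
\int_0^{t_{j+1}}(t_{j+1}-s)^2\eta^2\,ds\le12\,\tau_j^5a_j, \tag{5.22}
$$

$$
\int_0^1(1-s)^2\eta^2\,ds\le12\,\tau_j^5(a_j+1). \tag{5.23}
$$

Let $\ell=\tau_ja_j^{1/3}$. On the part of $(t_j,t_{j+1})$ within distance $\ell$ of $t_{j+1}$, use $\hat\eta\le\tau_j$. On the rest, use (5.22) and the Cauchy-Schwarz inequality. This gives

$$\int_{t_j}^{t_{j+1}}\hat\eta\,ds\le\ell\tau_j+\big(12\,\tau_j^5a_j/\ell\big)^{1/2}\le5\,\tau_j^2a_j^{1/3}.$$

Hence $a_{j+1}\le R^5(a_j+5a_j^{1/3})$. Put $\Gamma=512$. Since $6R^5<64$,

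$$a_j\le1\quad\Longrightarrow\quad a_{j+1}/\Gamma\le(a_j/\Gamma)^{1/3}.$$

Let $N\ge0$ be the largest integer with $\varepsilon\le\Gamma^{1-3^N}$. As $a_0=\varepsilon$, induction gives

$$
a_j\le\Gamma^{1-3^{N-j}}\le1\qquad(0\le j\le N). \tag{5.24}
$$

On $(t_j,t_{j+1})$ we have $t_{j+2}-s\ge\delta_{j+1}$. So (5.22), with $j+1$ in place of $j$, and the Cauchy-Schwarz inequality yield

$$\int_{t_j}^{t_{j+1}}(1-s)|\eta|\,ds\le C\,\tau_j^3\,a_{j+1}^{1/2}.$$

Likewise, (5.23) with $j=N$ yields $\int_{t_N}^1(1-s)|\eta|\,ds\le\sqrt{24}\,\tau_N^3$. We sum over $j<N$, using (5.24) with $i=N-j-1$:

$$
\int_0^1(1-s)|\eta|\,ds\le C\tau_N^3\Big(1+\sum_{i\ge0}R^{3(i+1)}\,\Gamma^{(1-3^i)/2}\Big)\le C\,3^{-N\theta}.
$$

By the maximality of $N$, we have $3^{N+1}\log\Gamma>\log(1/\varepsilon)$. This proves (5.21), and with it Theorem 3.3. □

## 6. Remarks

**Two states are needed.** Suppose that $n=1$ in Theorem 3.1(b). By H3, for a.e. $s$ the vectors $K(t,s)$ with $t>s$ are positive multiples of one another. Let $T$ be the last of the times $T_\beta$ in the proof. If $T>0$, then $\bar u(s)$ is the unique minimizer of $K(T,s)u$ over $U(s)$ for a.e. $s<T$. A unit mass at $T$ therefore performs all the reductions at once, and the depth is at most one.

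**Other classes of measures.** Steps 2–4 use only the normal cone condition, equation (5.16) on the gaps and the continuity of $q_{r+1}$. They use neither the sign nor the support of $\mu$. In particular, Theorem 3.2(b) persists if $\mu$ is allowed infinite mass near $T$. Problems in which the maximum principle has only degenerate multipliers were known before (see [9]). Theorems 3.1 and 3.2 identify, under H1–H3, exactly which contact sets allow iterated reduction to fail.

**Approximate multipliers.** Minimizers of convex problems can be characterized without a constraint qualification by sequences of approximate multipliers [15]. Our results are consistent with this, but they show how large such multipliers must be. In $(P2)$, let $\mu\ge0$ have mass at most $k$, with $k$ large. By (5.21) with $\varepsilon=k^{-2}$, the infimum over all processes satisfies

$$\inf\Big\{J(u)+\int_{[0,1]} x_1\,d\mu\Big\}\le\inf\{P2\}-C^{-1}(\log k)^{-\theta}.$$

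A Lagrangian lower bound of small accuracy $\varepsilon$ thus needs mass at least $\exp(C^{-1}\varepsilon^{-1/\theta})$.

**Error bounds.** Estimate (5.21) also rules out a Hölder error bound for $(P2)$ in terms of the constraint violation. Logarithmic error bounds occur in finite dimensions for the exponential cone [16]. For compact semialgebraic problems in finite dimensions, however, the Łojasiewicz inequality always gives a Hölder bound. Problem $(P2)$ shows that this does not carry over to autonomous linear control systems with a semialgebraic control set and one state constraint. We do not know which ordinals above $\omega$ occur as depths in that class.
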